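# THE ROLE OF COMPACTNESS IN SET-VALUED QUASIVARIATIONAL INCLUSIONS WITH SCALAR COUPLINGS

Claude

*Autonomous unpublished manuscript*

In this paper we ask how far the existence theorem of Shim, Kang, Huang and Cho for set-valued quasivariational inclusions can be extended without compactness. We consider Lipschitz data in an infinite-dimensional separable Hilbert space. The strongly monotone terms satisfy an angle condition, and each of the two set-valued perturbations acts through one linear functional which is bounded on its range. With compact values such a problem is always solvable. We construct unsolvable problems with closed bounded values and find the threshold at which they appear: for two explicit gains $(q_1,q_2)\ne(1,1)$, all problems with given constants are solvable if and only if $\min\{q_1,q_2\}<1$. When both gains exceed one, a product of two nonempty compact sets of loads can consist of unsolvable problems if and only if both factors are nowhere dense and one has measure zero. If one perturbation has compact values, almost every load is solvable.

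**Key Words :** Quasivariational Inclusion; Set-Valued Mapping; Noncompact Values; Rectifiable Path; Iterative Algorithm

## 1. INTRODUCTION

Quasivariational inclusions describe equilibrium problems whose constraints depend on the unknown solution. Their existence theory has two main tools. Contraction arguments require small Lipschitz constants, while topological arguments require some compactness. When the perturbations act through finitely many real quantities, one may expect that finite dimensionality supplies this compactness, whether or not the set-valued mappings have compact values.

In 1994, Hassouni and Moudafi [9] solved a class of variational inclusions by means of resolvents. In 1996, Huang [11] treated set-valued data with the help of the selections of Nadler [13]. In 1998, Noor [15] studied a general set-valued inclusion under a compactness condition. In 2000, Shim, Kang, Huang and Cho [16] added a set-valued shift of the constraint and proved existence for closed bounded values, under a smallness condition. For single-valued problems with a moving set, Nesterov and Scrimali [14] obtained a weaker smallness condition, and Wachsmuth [18] showed by linear examples in the plane that it is sharp for unique solvability. On the topological side, Strother [17] showed that continuous compact-valued mappings have fixed points on an interval but not on a two-dimensional cell. None of these examples separates compact values from closed ones.

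Motivated by [16], we study its inclusion when each of the two set-valued perturbations acts through one bounded real quantity. Under the hypotheses (A1)–(A5) below, compact values give a solution however large the Lipschitz constants of these perturbations are. Our main result, Theorem 5.1, shows that closed bounded values do not, even if one perturbation is single-valued and the principal part is linear. Together with the existence theorems of Section 4, it determines the threshold, apart from one pair of gains, and the compact product sets of loads on which solvability can fail. Theorem 5.3 identifies the obstruction when one perturbation is single-valued and a nondegeneracy condition holds: connectedness must be replaced by a condition involving paths of finite length. We have not found these results in the literature.

## 2. PRELIMINARIES

Let $H$ be a real separable Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, and $d_H$ the Hausdorff metric. The problem of [16] is to find $u\in H$, $x\in Su$, $y\in Tu$, $z\in Gu$ such that

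$$0\in N(x,y)+M(p(u)-m(z)). \tag{2.1}$$

Throughout the paper the couplings are *scalar*, that is,

$$N(x,y)=N_0(x,\ell_1(y)),\qquad m(z)=m_0(\ell_2(z)),$$

where $\ell_1,\ell_2$ are linear functionals of norm one. Let $\alpha,\beta,\eta,\delta,\sigma,\xi,\gamma,\lambda,s$ be positive constants with $\alpha\le\beta\eta$ and $\delta\le\sigma$. Our standing hypotheses are as follows.

(A1) $M$ is maximal monotone, and $p:H\to H$ is $\delta$-strongly monotone and $\sigma$-Lipschitz.

(A2) $N_0:H\times\mathbb R\to H$ is $\beta$-Lipschitz in its first argument and $\xi$-Lipschitz in its second, and $m_0:\mathbb R\to H$ is $\lambda$-Lipschitz.

(A3) $S,T,G:H\to CB(H)$ are $d_H$-Lipschitz with constants $\eta,\gamma,s$, and
$$\langle N_0(x,\tau)-N_0(x',\tau),u-u'\rangle\ge\alpha\|u-u'\|^2\qquad(x\in Su,\ x'\in Su',\ \tau\in\mathbb R).$$

(A4) The sets $\ell_1(T(H))$ and $\ell_2(G(H))$ are bounded.

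(A5) $\phi=\phi_1+\phi_2<\pi/2$, where $\phi_1=\arccos\dfrac{\alpha}{\beta\eta}$ and $\phi_2=\arccos\dfrac\delta\sigma$.

Hypotheses (A1)–(A3) are those used in the proof of [16, Theorem 4.1]. The scalar form and (A4) are additional restrictions. We define the *gains* $q_1,q_2$ by

$$\mu_1=\frac{\xi}{\beta\eta\cos\phi},\qquad \mu_2=\frac{\lambda}{\sigma\cos\phi},\qquad q_1=\mu_1\gamma,\qquad q_2=\mu_2s.$$

For a *load* $f=(f_1,f_2)\in\mathbb R^2$ we also consider the problem of finding $u$, $x\in Su$, $y\in Tu$, $z\in Gu$ with

$$0\in N_0(x,\ell_1(y)+f_1)+M\bigl(p(u)-m_0(\ell_2(z)+f_2)\bigr). \tag{2.2}$$

It is again of the form (2.1), with the same constants. We denote by $\mathcal E$ the set of loads for which (2.2) has no solution.

Two special cases illustrate the setting.

(I) Let $M$ be the normal cone mapping of a closed convex set $K$, let $N_0(x,\tau)=x-\tau b_1$ and let $m_0(\tau)=\tau b_2$. Then (2.2) is a quasivariational inequality in which $K$ moves in the direction $b_2$. The load adds the force $f_1b_1$ and translates $K$ by $f_2b_2$.

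(II) In (I), let $b_1,b_2$ be orthonormal, $\ell_j=\langle\cdot,b_j\rangle$, $S=p=I$ and $K=\mathbb Rb_1$. Then (2.1) asks for $u=t_1b_1+t_2b_2$ with
$$t_1\in\ell_1(Tu),\qquad t_2\in\ell_2(Gu).$$
Here $q_1=\gamma$ and $q_2=s$.

*Remark 2.1* : The smallness condition of [16] serves to ensure that, for some $\rho>0$,

$$2\lambda s+2|1-\sigma e^{i\phi_2}|+|1-\rho\beta\eta e^{i\phi_1}|+\rho\xi\gamma<1 .$$

The first modulus is at least $\sin\phi_2$ and at least $\cos\phi_1-\sigma\cos\phi$. The second is at least $\sin\phi_1$ and at least $\cos\phi_2-\rho\beta\eta\cos\phi$. Since $\sin\phi_j+\cos\phi_j\ge1$, this condition implies (A5), $q_1<1$ and $q_2<1$.

We write $Q_R=[-R,R]^2$ and denote Lebesgue measure by $\operatorname{mes}$. A *path* is a nonexpansive mapping $c=(c_1,c_2)$ from a compact interval into $\mathbb R^2$. Thus all paths have finite length.

*Lemma 2.1* — Let $h:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz. For almost every $\nu\in\mathbb R$ and every $R>|\nu|+\sup|h|$, the set $\{t\in Q_R:t_2-h(t)=\nu\}$ contains a path from the side $t_1=-R$ to the side $t_1=R$.

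PROOF : By the coarea formula [6], for almost every $\nu$ these sets have finite one-dimensional Hausdorff measure for all $R$. By Browder's theorem [4], the fixed points of the continuous family $t_2\mapsto h(t_1,t_2)+\nu$ of self-mappings of $[-R,R]$ contain a continuum meeting both sides. A continuum of finite one-dimensional measure is arcwise connected [7, Lemma 3.12], and its arcs are rectifiable. ∎

## 3. ITERATIVE ALGORITHMS

We first reduce (2.2) to two scalar equations.

*Lemma 3.1* — For each $t\in\mathbb R^2$ there is a unique $u=U(t)$ such that $0\in N_0(x,t_1)+M(p(u)-m_0(t_2))$ for some $x\in Su$. Moreover,

$$\|U(t)-U(t')\|\le\mu_1|t_1-t_1'|+\mu_2|t_2-t_2'|. \tag{3.1}$$

PROOF : The mapping $Au=N_0(Su,t_1)$ is single-valued, as observed by Liu and Li [12]. Indeed, let $x,x'\in Su$ and $v=N_0(x,t_1)-N_0(x',t_1)$. Choose $x_\varepsilon\in S(u+\varepsilon v)$ with $x_\varepsilon\to x'$ as $\varepsilon\downarrow0$. By (A3), $\langle N_0(x_\varepsilon,t_1)-N_0(x,t_1),v\rangle\ge0$, and in the limit $v=0$. Hence $A$ is $\alpha$-strongly monotone and $\beta\eta$-Lipschitz.

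Let $e=u-u'\neq0$, $P=p(u)-p(u')$ and $B=Au-Au'$. The component of $P$ along $e$ is at least $\sigma\|e\|\cos\phi_2$, and its orthogonal component has norm at most $\sigma\|e\|\sin\phi_2$. For $B/\|B\|$ the corresponding bounds are $\cos\phi_1$ and $\sin\phi_1$. This and the symmetric argument give

$$\langle B,P\rangle\ge\sigma\cos\phi\,\|e\|\,\|B\|,\qquad \langle B,P\rangle\ge\beta\eta\cos\phi\,\|e\|\,\|P\|. \tag{3.2}$$

The mapping $p$ is a bi-Lipschitz bijection, so $Ap^{-1}$ is Lipschitz and, by (3.2), strongly monotone. Therefore
$$w\mapsto(I+\rho M)^{-1}\bigl(w-\rho Ap^{-1}(w+m_0(t_2))\bigr)$$
is a contraction for small $\rho>0$. Its fixed points correspond to the solutions through $w=p(u)-m_0(t_2)$. This proves existence and uniqueness.

Now let $u=U(t)$ and $u'=U(t')$. If $t_1=t_1'$, the monotonicity of $M$ gives $\langle B,P\rangle\le\lambda|t_2-t_2'|\,\|B\|$. If $t_2=t_2'$, it gives $\langle B,P\rangle\le\xi|t_1-t_1'|\,\|P\|$. With (3.2) and the triangle inequality we obtain (3.1). ∎

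Put $T_1=T\circ U$, $T_2=G\circ U$ and $g_j(t,w)=t_j-\ell_j(w)$. By Lemma 3.1, problem (2.2) is equivalent to finding $t\in\mathbb R^2$, $y\in T_1(t)$, $z\in T_2(t)$ such that

$$g_1(t,y)=f_1,\qquad g_2(t,z)=f_2 . \tag{3.3}$$

The mappings $T_j$ have closed graphs. Fix $L$ greater than their Lipschitz constants. Then

$$\text{for } w\in T_j(t),\ t'\in\mathbb R^2 \text{ there is } w'\in T_j(t') \text{ with } \|w-w'\|\le L|t-t'|. \tag{3.4}$$

Our first algorithm combines Nadler's selections with Hillam's monotone iteration on an interval [10].

*Algorithm 3.1* — Let $F$ be a set-valued mapping from $[0,l]$ to a Banach space which has closed graph and the property (3.4) with some constant $L'$. Let $g$ be a real function on its graph with $|g(r,w)-g(r',w')|\le|r-r'|+\|w-w'\|$. Given $r_0=0$ and $w_0\in F(0)$ with $g(0,w_0)\le0$, compute

$$r_{n+1}=\min\Bigl\{l,\ r_n+\frac{|g(r_n,w_n)|}{1+L'}\Bigr\},\qquad w_{n+1}\in F(r_{n+1}),\quad \|w_{n+1}-w_n\|\le L'(r_{n+1}-r_n).$$

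*Lemma 3.2* — The sequence $(r_n,w_n)$ converges strongly to a point $(r,w)$ of the graph of $F$. Either $g(r,w)=0$, or $r=l$ and $g(r,w)<0$.

PROOF : One step changes $g$ by at most $|g(r_n,w_n)|$, so $g(r_n,w_n)\le0$ for all $n$. The sequence $r_n$ is nondecreasing and $\sum\|w_{n+1}-w_n\|\le L'l$. Hence the limit exists and lies in the graph. If $r<l$, then $|g(r_n,w_n)|=(1+L')(r_{n+1}-r_n)\to0$. ∎

In particular, the algorithm runs along any path $c$, with $F=T_j\circ c$ and $g=\pm(g_j(c(r),w)-f_j)$. Our second algorithm is Nadler's iteration for one of the equations (3.3).

*Algorithm 3.2* — Let $q_2<q<1$ and fix $t_1$. Given $\tau_0\in\mathbb R$ and $z_0\in T_2(t_1,\tau_0)$, compute

$$\tau_{n+1}=\ell_2(z_n)+f_2,\qquad z_{n+1}\in T_2(t_1,\tau_{n+1}),\quad\|z_{n+1}-z_n\|\le q|\tau_{n+1}-\tau_n|.$$

These selections exist by (3.1). Since $|\tau_{n+2}-\tau_{n+1}|\le q|\tau_{n+1}-\tau_n|$, the iterates converge to a pair $(\tau,z)$ with

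$$z\in T_2(t_1,\tau),\qquad \tau-\ell_2(z)=f_2,\qquad \max\{|\tau-\tau_0|,\|z-z_0\|\}\le\frac{|\tau_1-\tau_0|}{1-q}. \tag{3.5}$$

## 4. EXISTENCE AND CONVERGENCE THEOREMS

The first theorem uses known ideas: the choice of the largest point of a compact set of reals (compare [17]), and continuation for set-valued contractions (compare Frigon and Granas [8]). We need it to locate the threshold.

**Theorem 4.1** — *Assume (A1)–(A5). Problem (2.2) is solvable for every load if either*

*(a) $T$ and $G$ have weakly compact values, or*

*(b) $\min\{q_1,q_2\}<1$.*

PROOF : (a) The functions $h_j(t)=\sup\ell_j(T_j(t))$ are bounded and Lipschitz. By Brouwer's theorem there is $t$ with $t_j=h_j(t)+f_j$ for $j=1,2$. Both suprema are attained, which gives (3.3).

(b) By the symmetry of (3.1) and (3.3) we may assume $q_2<1$. Define

$$F(t_1)=\{(t_2,y,z):y\in T_1(t),\ z\in T_2(t),\ g_2(t,z)=f_2\}\subset\mathbb R\times H\times H,$$

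with the sum norm. This mapping has closed graph, and its values are nonempty by (3.5).

Given $(t_2,y,z)\in F(t_1)$ and $t_1'$, choose $z_0\in T_2(t_1',t_2)$ with $\|z_0-z\|\le L|t_1-t_1'|$. Run Algorithm 3.2 at $t_1'$ from $\tau_0=t_2$. Then $|\tau_1-\tau_0|\le L|t_1-t_1'|$. By (3.5), and (3.4) applied to $y$, the mapping $F$ has the property (3.4) with some constant $L'$.

By (A4), for large $R$ the function $g_1-f_1$ is negative when $t_1=-R$ and positive when $t_1=R$. Lemma 3.2, with $t_1=r-R$, shows that Algorithm 3.1 converges to a solution of (3.3). ∎

The next theorem places no restriction on the gains.

**Theorem 4.2** — *Assume (A1)–(A5).*

*(a) If $G$ has weakly compact values, then for almost every $f_2$ problem (2.2) is solvable for every $f_1$. The symmetric statement holds for $T$.*

*(b) The set $\mathcal E$ contains no nondegenerate segment parallel to a coordinate axis.*

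*(c) The set $\mathcal E$ contains no product $C_1\times C_2$ of measurable sets of positive measure.*

*Parts (b) and (c) require no compactness.*

PROOF : Let $\nu$ satisfy the conclusion of Lemma 2.1 for $h_2(t)=\sup\ell_2(T_2(t))$, and let $f_1$ be arbitrary. Take $R$ so large that $g_1-f_1$ is negative when $t_1=-R$ and positive when $t_1=R$. Along the path given by Lemma 2.1, Algorithm 3.1 converges to $t$ and $y\in T_1(t)$ with

$$g_1(t,y)=f_1,\qquad t_2-h_2(t)=\nu .$$

If the supremum $h_2(t)$ is attained, then $(f_1,\nu)\notin\mathcal E$. This proves (a). In any case there is $z\in T_2(t)$ with $g_2(t,z)$ arbitrarily close to $\nu$. Since such numbers $\nu$ are dense, $\mathcal E$ contains no vertical segment. Horizontal segments are excluded by symmetry, and (b) follows.

For (c) we adapt the length–area argument of Besicovitch [3]. We may assume that $C_1,C_2$ are compact. Take $Q=Q_R$ so large that $g_j<\min C_j$ when $t_j=-R$ and $g_j>\max C_j$ when $t_j=R$. Put

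$$W_j=\{t\in Q:g_j(t,w)\in C_j\text{ for some }w\in T_j(t)\}.$$

By (3.3) it suffices to show that $W_1\cap W_2\ne\emptyset$. Each $W_j$ is the projection of a closed subset of $Q\times H$. Hence it is analytic, and it and its preimages under paths are Lebesgue measurable.

We claim that every path $c:[0,l]\to Q$ from the side $t_j=-R$ to the side $t_j=R$ satisfies

$$\operatorname{mes}c^{-1}(W_j)\ge\frac{\operatorname{mes}C_j}{1+L}. \tag{4.1}$$

Let $O\subset\mathbb R$ be an open set containing $c^{-1}(W_j)$, and let $\chi(x)=\operatorname{mes}(C_j\cap(-\infty,x])$. Let $X$ consist of the pairs $(r,w)$ with $w\in T_j(c(r))$ and

$$\chi\bigl(g_j(c(r),w)\bigr)\le(1+L)\operatorname{mes}(O\cap[0,r]). \tag{4.2}$$

The set $X$ contains the pairs with $r=0$ and is complete in the metric $\max\{|r-r'|,\|w-w'\|/L\}$. Apply Ekeland's principle [5] to the function $-r$. It gives $(r,w)\in X$ such that no $(r',w')\in X$ satisfies $r'>r$ and $\|w'-w\|\le L(r'-r)$.

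Suppose that $r<l$. Take $r'>r$ close to $r$ and choose $w'$ by (3.4). If $r\in O$, the right side of (4.2) increases by $(1+L)(r'-r)$ and the left side by no more. If $r\notin O$, then $g_j(c(r),w)\notin C_j$, so the left side does not change. In both cases $(r',w')\in X$, a contradiction. Hence $r=l$, and (4.2) gives $\operatorname{mes}C_j\le(1+L)\operatorname{mes}O$. This proves (4.1).

Let $F_j(t)$ be the infimum of $\operatorname{mes}c^{-1}(W_j)$ over the paths in $Q$ from the side $t_j=-R$ to $t$. Then $|F_j(t)-F_j(t')|$ is at most the linear measure of $[t,t']\cap W_j$. Thus $F_j$ is Lipschitz, and $\nabla F_j=0$ almost everywhere outside $W_j$, by Fubini's theorem and the Lebesgue density theorem.

The function $F_j$ vanishes on the side $t_j=-R$ and has the positive lower bound (4.1) on the opposite side. By the Poincaré–Miranda theorem, the image of $(F_1,F_2)$ contains a nondegenerate rectangle. By the area formula [6], the Jacobian of $(F_1,F_2)$ is nonzero on a set of positive measure. Almost every point of this set lies in $W_1\cap W_2$. ∎

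## 5. NONEXISTENCE THEOREMS

In this section $\dim H=\infty$. Let $Q=Q_R$. A mapping $\Phi$ from $Q$ to the nonempty subsets of $\mathbb R\times[0,\infty)$ is called *admissible* if its graph is closed, the first coordinates of its values are uniformly bounded, and

$$\text{for }(g,r)\in\Phi(t),\ t'\in Q\text{ there is }g'\text{ with }(g',r+|t-t'|)\in\Phi(t'),\quad|g-g'|\le2|t-t'|. \tag{5.1}$$

The coordinate $r$ records the distance travelled by $t$. Noncompactness allows us to store it in a bounded set. For an orthonormal sequence $(v_n)_{n\ge0}$ put

$$\Gamma(r)=\tfrac12\bigl((n+1-r)v_n+(r-n)v_{n+1}\bigr)\qquad(n\le r\le n+1).$$

The curve $\Gamma$ is bounded and nonexpansive. It tends weakly to zero as $r\to\infty$, while $\|\Gamma(r)\|\ge1/3$. Consequently,

$$\text{if }\Gamma(r_i)\text{ converges strongly, then }(r_i)\text{ is bounded.} \tag{5.2}$$

For $Z\subset Q$ we write $Z(\varepsilon)=\{t\in Q:d(t,Z)\le\varepsilon\}$. A closed set $Z\subset\mathbb R^2$ is called *steep* if $c_1'=0$ almost everywhere on $c^{-1}(Z)$ for every path $c$.

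*Lemma 5.1* — Let $C\subset\mathbb R$ be a nonempty compact set of measure zero. There is $k:\mathbb R^2\to\mathbb R$ such that $|k(t)-t_2|\le2$, the function $t_2-\kappa k(t)$ is nonexpansive for every $\kappa\in(0,1]$, and $k^{-1}(C)$ is steep.

PROOF : For $n\ge1$ choose an open set $O_n\supset C$ with $\operatorname{mes}O_n\le64^{-n}$. Choose a Lipschitz function $b_n:\mathbb R\to[0,1]$ equal to $1$ on $C$ and to $0$ outside $O_n$. Put

$$\Lambda=\sum_{n\ge1}4^n\mathbf 1_{O_n},\qquad\Theta(\tau)=\tau+\int_{-\infty}^\tau\Lambda^2 .$$

We have $\|\Lambda\|_{L^2}\le1$, so $\Theta$ is absolutely continuous and $\Theta(C)$ is a compact null set.

Let $\omega_n(x)=4^nd(x,2d_n\mathbb Z)$, whose maximum is $a_n=4^nd_n$. Choose the numbers $d_n>0$ successively so small that

$$a_n(1+\operatorname{Lip}b_n)\le2^{-n-1},\qquad a_{n+1}\le a_n/2,\qquad \operatorname{mes}V_n\le d_n/n,$$

where $V_n$ is the closed $2a_{n+1}$-neighbourhood of $\Theta(C)$. Define

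$$\Psi(x,\tau)=\Theta(\tau)+\sum_{n\ge1}b_n(\tau)\omega_n(x).$$

This function is continuous, $|\Psi(x,\tau)-\tau|\le2$, and

$$\Psi(x,\tau')-\Psi(x,\tau)\ge\tfrac12\bigl(\Theta(\tau')-\Theta(\tau)\bigr)\quad(\tau\le\tau'),\qquad \operatorname{Lip}\Psi(\cdot,\nu)\le\Lambda(\nu). \tag{5.3}$$

Hence $\Psi(t_1,k(t))=t_2$ defines $k$ uniquely, and $|k(t)-t_2|\le2$.

Let $t'-t=(\Delta_1,\Delta_2)$ and suppose that $\Delta=k(t')-k(t)>0$. Choose $\nu\in[k(t),k(t')]$ with $(1+\Lambda(\nu)^2)\Delta\le\Theta(k(t'))-\Theta(k(t))$. Pass from $(t_1,k(t))$ to $(t_1',k(t'))$ through $(t_1,\nu)$ and $(t_1',\nu)$. By (5.3),

$$\Delta_2\ge\tfrac12(1+\Lambda(\nu)^2)\Delta-\Lambda(\nu)|\Delta_1|.$$

Multiplying by $2\kappa\Delta$ and using $\kappa\ge\kappa^2$, we get

$$2\kappa\Delta\Delta_2\ge\kappa^2\Delta^2+\bigl(\kappa\Lambda(\nu)\Delta-|\Delta_1|\bigr)^2-\Delta_1^2 .$$

Therefore $(\Delta_2-\kappa\Delta)^2\le\Delta_1^2+\Delta_2^2$. The case $\Delta=0$ is trivial, so $t_2-\kappa k$ is nonexpansive.

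If $k(t)\in C$, then $t_2-\sum_{j\le n}\omega_j(t_1)\in V_n$ for every $n$. Let $v:\mathbb R\to\mathbb R$ be Lipschitz. On each interval of length $d_n$ on which $\omega_n$ is linear, the function $v-\sum_{j\le n}\omega_j$ expands distances by a factor at least $\frac23 4^n-\operatorname{Lip}v$. This factor exceeds $1$ for large $n$. For a bounded interval $J$ it follows that

$$\operatorname{mes}\{x\in J:k(x,v(x))\in C\}\le\Bigl(\frac{\operatorname{mes}J}{d_n}+2\Bigr)\frac{d_n}{n}\to0 .$$

Finally, let $c$ be a path. The set where $c_1'$ exists and is nonzero is a countable union of sets $B$ on which $c_1$ is bi-Lipschitz. Each $c(B)$ lies on the graph of a Lipschitz function $v$. Hence $B\cap c^{-1}(k^{-1}(C))$ is null, and $k^{-1}(C)$ is steep. ∎

*Lemma 5.2* — Let $Z\subset Q$ be nonempty, compact and steep, and let $C\subset\mathbb R$ be compact and nowhere dense. There is an admissible $\Phi$ such that every $(g,r)\in\Phi(t)$ satisfies $|g-t_1|\le6$, and satisfies $g\notin C$ if $t\in Z$.

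PROOF : We first approximate $t_1$ by functions that are almost flat near $Z$. This step is a standard device [1, 2], and the phenomenon goes back to Whitney [19]. We claim that for each $n\ge0$ there are $\varepsilon_n>0$ and a nonexpansive $F_n:Q\to\mathbb R$ such that

$$t_1-2^{-n}\le F_n(t)\le t_1,\qquad |F_n(t)-F_n(t')|\le2^{-n}|t-t'|\quad\text{if }[t,t']\subset Z(\varepsilon_n). \tag{5.4}$$

Let $\rho_\varepsilon$ equal $2^{-n}$ on $Z(\varepsilon)$ and $1$ elsewhere. Consider the infimum of $c_1(0)+\int_0^l\rho_\varepsilon(c(r))\,dr$ over all paths $c:[0,l]\to Q$ ending at $t$, with $l=0$ allowed. As a function of $t$, it has all the required properties except possibly the lower bound.

If the lower bound fails for every $\varepsilon=1/i$, there are paths $c^i$ with

$$\int_0^{l_i}\rho_{1/i}(c^i(r))\,dr<c_1^i(l_i)-c_1^i(0)-2^{-n}.$$

Then $l_i\le2^{n+1}R$. By the Arzelà–Ascoli theorem and Fatou's lemma, a limit path $c:[0,l]\to Q$ satisfies
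$$\operatorname{mes}\bigl([0,l]\setminus c^{-1}(Z)\bigr)\le c_1(l)-c_1(0)-2^{-n}.$$
Since $Z$ is steep, the left side is at least $c_1(l)-c_1(0)$. This contradiction proves the claim. We may assume $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$.

For $n\le r\le n+1$ put

$$F(t,r)=(n+1-r)F_n(t)+(r-n)F_{n+1}(t),\qquad W(r)=1+2\int_0^r2^{-\lfloor\tau\rfloor}d\tau\le5 .$$

Let $J(t,r)$ be the closed interval with centre $F(t,r)$ and radius $W(r)$. Suppose that $r$ and $r'=r+|t-t'|$ lie in $[n,n+1]$. Since $|F_n-F_{n+1}|\le2^{-n}$, we have $|F(t',r')-F(t,r)|\le2|t-t'|$. If the segment $[t,t']$ lies in $Z(\varepsilon_{n+1})$, then (5.4) improves this bound to $2^{1-n}|t-t'|=W(r')-W(r)$. Thus

$$J(t,r)\subset J(t',r')\qquad\text{if }[t,t']\subset Z(\varepsilon_{n+1}). \tag{5.5}$$

Since $C$ is nowhere dense, there are closed discrete sets $B_0\subset B_1\subset\cdots$ in $\mathbb R\setminus C$ such that $B_n$ meets every closed interval of length $\varepsilon_{n+1}/2$. Define

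$$\Phi(t)=\bigl\{(g,r):g\in J(t,r),\ |g-b|\le d(t,Z)\text{ for some }b\in B_{\lfloor r\rfloor}\cap J(t,r)\bigr\}.$$

The values are nonempty and $|g-t_1|\le6$. If $t\in Z$, then $g=b\notin C$. The graph is closed, because $r_i\to r$ implies $B_{\lfloor r_i\rfloor}\subset B_{\lfloor r\rfloor}$ for large $i$.

Fix $(g,r)\in\Phi(t)$ and a corresponding $b$, and let $n=\lfloor r\rfloor$. We verify (5.1) when $\tau=|t-t'|$ is sufficiently small, so that in particular $r'=r+\tau<n+1$.

If $d(t,Z)<\varepsilon_{n+1}$, obtain $g'$ by moving $g$ towards $b$ through the distance $\min\{\tau,|g-b|\}$. Then $|g'-b|\le d(t',Z)$, and $g',b\in J(t',r')$ by (5.5).

If $d(t,Z)\ge\varepsilon_{n+1}$, put $g'=g+F(t',r')-F(t,r)\in J(t',r')$. The interval $J(t',r')$ has length at least $2$, so it contains a point of $B_n$ within $\varepsilon_{n+1}/2\le d(t',Z)$ of $g'$.

For arbitrary $t'$, parametrize $[t,t']$ by arc length as $c(\tau)$. Consider the set of $\tau$ for which some $(g',r+\tau)\in\Phi(c(\tau))$ satisfies $|g'-g|\le2\tau$. It is closed and contains $0$. By the local statement, its maximum is $|t-t'|$. This proves (5.1). ∎

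**Theorem 5.1** — *Let $\dim H=\infty$, and let the constants of Section 2 satisfy (A5), $q_1>1$ and $q_2\ge1$. Let $C_1,C_2\subset\mathbb R$ be nonempty compact sets, with $C_1$ nowhere dense and $C_2$ of measure zero. Then there are data satisfying (A1)–(A4) with these constants for which*

$$C_1\times C_2\subset\mathcal E .$$

*Moreover, $S,N,p,m$ are linear, $M$ is the normal cone mapping of a plane, and $G$ is single-valued. The same holds with the indices $1,2$ and the mappings $T,G$ interchanged.*

PROOF : Write $H=\mathbb C\oplus\mathbb C\oplus H_0$ as a real Hilbert space. Let $M$ be the normal cone mapping of $K=\mathbb R\oplus\mathbb R\oplus\{0\}$. Let $p$ multiply the first two components by $\sigma e^{i\phi_2}$ and the third by $\sigma$. Let $A_0$ multiply the first two by $\beta e^{-i\phi_1}$ and the third by $\beta$. Put

$$S=\eta I,\qquad N_0(x,\tau)=A_0x-\xi\tau(1,0,0),\qquad m_0(\tau)=\lambda\tau(0,i,0).$$

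These mappings have the prescribed constants. The inclusion defining $U(t)$ says that $p(u)-m_0(t_2)\in K$ and $N_0(\eta u,t_1)\perp K$. Substitution shows that

$$U(t)=\mu_1t_1e_1+\mu_2t_2e_2,\qquad e_1=(e^{-i\phi_2},0,0),\quad e_2=(0,ie^{i\phi_1},0). \tag{5.6}$$

The vectors $e_1,e_2$ are orthonormal. Let $\ell_j=\langle\cdot,e_j\rangle$, and take the curve $\Gamma$ in $H_0$.

Choose $\kappa\in(0,1]$ with $1+3\kappa\le q_1$. Put $C_j'=(\mu_j/\kappa)C_j$, and take $Q=Q_R$ with $C_1'\cup C_2'\subset(-R+6,R-6)$. Let $k$ be given by Lemma 5.1 for $C_2'$. The set $Z=Q\cap k^{-1}(C_2')$ is nonempty, compact and steep. Let $\Phi$ be given by Lemma 5.2 for $Z$ and $C_1'$.

For $u\in H$, let $w$ be the point of $Q$ nearest to $(\ell_1(u),\ell_2(u))$. Define

$$Tu=\mu_1^{-1}\bigl\{(w_1-\kappa g)e_1+\kappa\Gamma(r):(g,r)\in\Phi(w)\bigr\},\qquad Gu=\mu_2^{-1}\bigl(w_2-\kappa k(w)\bigr)e_2 .$$

Both ranges are bounded. The values of $T$ are closed, by (5.2) and the closedness of $\Phi(w)$. The mapping $u\mapsto w$ is nonexpansive. Hence $T$ is Lipschitz with constant $(1+3\kappa)/\mu_1\le\gamma$ by (5.1), and $G$ is Lipschitz with constant $1/\mu_2\le s$ by Lemma 5.1.

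Suppose that (3.3) has a solution for some $f\in C_1\times C_2$. Let $u=U(t)$ and $v=(\mu_1t_1,\mu_2t_2)$. Then $w$ is the point of $Q$ nearest to $v$, and for some $(g,r)\in\Phi(w)$,

$$\frac{v_1-w_1}{\kappa}+g\in C_1',\qquad\frac{v_2-w_2}{\kappa}+k(w)\in C_2' .$$

If $v_j>R$, the $j$th expression exceeds $R-6$. If $v_j<-R$, it is less than $-R+6$. Both cases are impossible, so $v=w$. The second relation now gives $w\in Z$, and the first gives $g\in C_1'$. This contradicts Lemma 5.2. The last assertion follows from the symmetry of (5.6). ∎

Combining this with Section 4, we obtain the following characterizations.

**Theorem 5.2** — *Let $\dim H=\infty$, and fix constants as in Section 2 which satisfy (A5).*

*(a) Let $(q_1,q_2)\ne(1,1)$. Problem (2.1) is solvable for all data satisfying (A1)–(A4) if and only if*
$$\min\Bigl\{\frac{\xi\gamma}{\beta\eta},\ \frac{\lambda s}{\sigma}\Bigr\}<\cos\phi .$$

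*(b) Let $q_1,q_2>1$, and let $C_1,C_2\subset\mathbb R$ be nonempty and compact. There are data satisfying (A1)–(A4) with $C_1\times C_2\subset\mathcal E$ if and only if both sets are nowhere dense and at least one has measure zero.*

PROOF : Part (a) follows from Theorem 4.1(b) and Theorem 5.1 with $C_1=C_2=\{0\}$. Part (b) follows from Theorem 4.2(b),(c) and Theorem 5.1. ∎

Finally, we fix all the data except $T$ and ask when every $T$ gives a solvable problem. Suppose that $G$ is single-valued and $|\ell_2(Gu)|\le R$ for all $u$. Put $Q=Q_R$ and

$$Z=\{t\in Q:t_2=\ell_2(GU(t))\}.$$

Call $Y\subset Z$ *saturated* if it is closed and contains every path in $Z$ which meets it. Intersections of saturated sets are saturated. Let $Z^\pm$ be the smallest saturated set containing the nonempty set $Z\cap\{t_1=\pm R\}$.

**Theorem 5.3** — *Let the data other than $T$ satisfy (A1)–(A5), with $G$ as above. If $Z^+\cap Z^-\ne\emptyset$, then (2.1) is solvable for every $d_H$-Lipschitz mapping $T:H\to CB(H)$ with $\ell_1(T(H))\subset[-R,R]$. The converse holds if $\dim H=\infty$ and $U$ is bi-Lipschitz on $Q$.*

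PROOF : Suppose that (2.1) has no solution for some such $T$. Then $g_1(t,y)\ne0$ for $t\in Z$ and $y\in T_1(t)$. The sets

$$Y^\pm=\{t\in Z:\pm g_1(t,y)>0\text{ for all }y\in T_1(t)\}$$

are disjoint, and $Y^\pm\supset Z\cap\{t_1=\pm R\}$. A point $t\in Z$ lies outside $Y^+$ exactly when $g_1(t,y)<0$ for some $y\in T_1(t)$. This property is open by (3.4). By Lemma 3.2, it passes from one end of a path in $Z$ to the other. Hence $Y^+$ is saturated, and so is $Y^-$. Therefore $Z^+\cap Z^-=\emptyset$.

Conversely, let $Z^+\cap Z^-=\emptyset$. The compact sets $A^\pm=Z^\pm\cup\{t\in Q:t_1=\pm R\}$ are disjoint, and $A^\pm\cap Z=Z^\pm$. The compact sets
$$Y_0^\pm=\{t\in Q:d(t,A^\pm)\le d(t,A^\mp)\}$$
cover $Q$, and $Y_0^\pm\cap A^\mp=\emptyset$.

Suppose that compact sets $Y_n^\pm$ disjoint from $A^\mp$ have been constructed. Obtain $Y_{n+1}^\pm$ by adding to $Y_n^\pm$ the end points of all paths which start in $Y_n^\pm$, lie in $Z(\varepsilon_n)$ and have length at most $1$. These sets are compact. They are disjoint from $A^\mp$ if $\varepsilon_n>0$ is small enough. Otherwise the Arzelà–Ascoli theorem would give a path in $Z$ from $Y_n^\pm$ to $Z^\mp$, contrary to saturation. We take $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots$.

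Let $\varepsilon(r)$ be the piecewise linear function with $\varepsilon(n)=\varepsilon_n$, and put

$$\psi(t,r)=\max\{0,\ \varepsilon(r)-d(t,Z)\}.$$

Let $\mathcal R^\pm$ consist of $Y_0^\pm\times[0,\infty)$ and of all pairs $(c(r),r)$, where $c:[r_0,r]\to Q$ is a path with

$$r_0\ge0,\qquad c(r_0)\in Y_0^\pm,\qquad d(c(\tau),Z)\le\varepsilon(\tau)\quad(r_0\le\tau\le r).$$

These sets are closed, again by the Arzelà–Ascoli theorem. Cutting such a path at the integers shows that $c(r)\in Y^\pm_{\lfloor r\rfloor+1}$. Hence

$$(t,r)\in\mathcal R^\pm\quad\text{implies}\quad t\notin A^\mp . \tag{5.7}$$

Define

$$\Phi(t)=\{(\psi(t,r),r):(t,r)\in\mathcal R^+\}\cup\{(-\psi(t,r),r):(t,r)\in\mathcal R^-\}.$$

To see that $\Phi$ is admissible, only (5.1) needs proof. Let $(g,r)\in\Phi(t)$ and $r'=r+|t-t'|$. Along the segment from $(t,r)$ to $(t',r')$, the function $\psi$ changes by at most twice the change of $r$.

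If $\psi>0$ on the whole segment, then $(t',r')$ belongs to the same set $\mathcal R^\pm$ as $(t,r)$, and we keep the sign of $g$. Otherwise let $(t'',r'')$ be the last zero of $\psi$ on the segment, and choose a sign for which $t''\in Y_0^\pm$. Either $(t'',r'')=(t',r')$, or the rest of the segment is a path of the kind used above. In both cases $(t',r')\in\mathcal R^\pm$. For $g'=\pm\psi(t',r')$ we have

$$|g-g'|\le|g|+|g'|\le2(r''-r)+2(r'-r'')=2|t-t'|.$$

Since $U$ is bi-Lipschitz on $Q$, its inverse extends to a Lipschitz mapping $V:H\to Q$. Write $\ell_1=\langle\cdot,e\rangle$, take $\Gamma$ in $e^\perp$, and let $\Pi$ be the nearest point mapping of $\mathbb R$ onto $[-R,R]$. Define

$$Tu=\{\Pi(w_1-g)\,e+\Gamma(r):(g,r)\in\Phi(w)\},\qquad w=V(u).$$

By (5.1) and (5.2), $T$ is Lipschitz with values in $CB(H)$, and $\ell_1(T(H))\subset[-R,R]$.

A solution of (2.1) would give $t\in Z$ and $(g,r)\in\Phi(t)$ with $t_1=\Pi(t_1-g)$. Here $|g|=\varepsilon(r)>0$. If $g>0$, then $t_1=-R$ and $(t,r)\in\mathcal R^+$. If $g<0$, then $t_1=R$ and $(t,r)\in\mathcal R^-$. Both cases contradict (5.7). ∎

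*Remark 5.1* : In case (II) with $R=1$, the graph of any continuous function $v:[-1,1]\to[-1,1]$ occurs as $Z$. It suffices to take $\ell_2(GU(t))=\Pi(t_2-D(t))$ on $Q$, where $D$ is the signed distance to the graph, positive above it.

If $v$ has locally bounded variation away from one point $x_0$, then both $Z^+$ and $Z^-$ contain $(x_0,v(x_0))$. Every $T$ allowed in Theorem 5.3 then gives a solvable problem. For
$$v(x)=(1-x^2)\sin\frac1{1-x^2},\qquad v(\pm1)=0,$$
the sets $Z^\pm$ are the two end points of the graph, and some $T$ gives an unsolvable problem. Thus one point at which the length is locally infinite does not affect solvability, while two such points can destroy it.

*Remark 5.2* : In Theorem 5.1, take $C_1$ of positive measure and $C_2$ of Hausdorff dimension one. Then $\mathcal E$ has Hausdorff dimension two, so the null set in Theorem 4.2(a) admits no better dimension bound. By Theorem 4.1(a), these examples cannot have convex values, and they cannot occur in finite dimensions.

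*Remark 5.3* : We have not decided the case $q_1=q_2=1$ of Theorem 5.2(a). We also do not know whether $\mathcal E$ must have measure zero when neither $T$ nor $G$ has weakly compact values.
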